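# A Nearly Tight Lower Bound for Single Sink Information Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Single Sink Information Network Design* problem of Hayrapetyan, Swamy and Tardos, each terminal selects a path to a root, and an edge costs its length times a monotone submodular function of the set of terminals that use it. Tree embeddings give an $O(\log n)$-approximation algorithm on $n$-node graphs.

We show that this guarantee is optimal up to a factor of $O((\log\log n)^3)$. If the cost function is given by a value oracle, then achieving ratio $o(\log n/(\log\log n)^3)$ requires $2^{n^{\Omega(1)}}$ queries, even for randomized algorithms with unlimited running time. If it is given by a polynomial-size circuit, then no randomized polynomial-time algorithm achieves such a ratio unless $\mathrm{NP}=\mathrm{RP}$.

Both results come from an $\Omega(\log n/(\log\log n)^3)$ integrality gap for the *Maybecast* problem with correlated terminals and an explicit list of polynomially many scenarios. The proof combines the Lovász–Kneser theorem, the van den Berg–Kesten inequality, and a family of distributions on a product of expanders.

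## 1 Introduction

We determine, up to lower-order factors, how well one can approximate the *single sink information network design* problem. Hayrapetyan, Swamy & Tardos [17] introduced this problem to model networks in which the data of different users can be aggregated.

An instance consists of an undirected graph $G=(V,E)$ on $n$ nodes with lengths $c_e\ge0$, a root $r$, terminals $\mathcal D\subseteq V$, and a monotone submodular function $h:2^{\mathcal D}\to\mathbb R^{\ge0}$ with $h(\emptyset)=0$. A solution gives each terminal $t$ a simple path $P_t$ to $r$. The paths need not form a tree. The cost is $\sum_e c_e h(A_e)$, where $A_e=\{t:e\in P_t\}$. The function $h$ is available either through a value oracle or through an implicit description, which we take to be a Boolean circuit that evaluates it.

An important special case is the *general maybecast* problem. Here a random set of terminals is active, and $h(A)$ is the probability that some terminal of $A$ is active. The cost of a solution is then the expected length of the union of the active terminals' paths.

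As noted in [17], the argument of Awerbuch & Azar [4] and the tree embedding of [14] give an $O(\log n)$-approximation algorithm for every $h$. Constant factors are known when $h$ has additional structure:

- for concave functions of the total demand [15];
- for maybecast with independent terminals [19], or with a distribution tree of fixed depth [17];
- for laminar coverage functions, a case introduced by Barman & Chawla [5] and given a 2-approximation algorithm by Barman, Chawla & Umboh [6].

For general $h$, we know of no published lower bound beyond the constant inherited from the Steiner tree problem.

The superconstant lower bounds for related problems use features that are absent here. The $\Omega(\log^{1/4-\epsilon}n)$ hardness of uniform buy-at-bulk [3] needs many sinks. The $\Omega(\log\log n)$ hardness results for single sink problems in [10] need cost functions that differ from edge to edge by more than a scalar. The $\Omega(\log n)$ bound for universal Steiner trees [8] compares against a solution that knows the active terminals, whereas our optimum must also fix its paths in advance.

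The closest result concerns *submodular facility location* [23], where facility costs are submodular but connection costs are additive. That problem has an $O(\log\log n)$-approximation algorithm [1], and Elmachtoub, Natura & Neuwohner [13] recently proved a matching value-oracle lower bound.

**Our Results** We prove a lower bound of $\Omega(\log n/(\log\log n)^3)$ in three settings.

- It bounds the integrality gap of the natural linear program for general maybecast with polynomially many explicit scenarios (Theorem 3.1).
- It bounds the ratio of every randomized algorithm for the single sink problem that makes at most $2^{n^{\epsilon_0}}$ value queries, where $\epsilon_0>0$ is an absolute constant (Theorem 4.1).
- Unless $\mathrm{NP}=\mathrm{RP}$, it bounds the ratio of every randomized polynomial-time algorithm when $h$ is given by a polynomial-size circuit (Theorem 4.2).

Thus the tree embedding algorithm of [17], which never evaluates $h$, can be improved by at most a factor of $O((\log\log n)^3)$. Our instances use only the edge lengths $0$, $1$ and $k$, where $k=\Theta(\log n/(\log\log n)^3)$.

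In the gap instance, a terminal is a set of $k/8$ nearby *sites*, and it can reach the root through any one of them. A scenario draws about $8k$ sites around a random center and activates every terminal contained in the sample. Splitting each terminal evenly among its sites costs $O(k)$. To show that integer solutions cost $\Omega(k^2)$, we color each terminal by the edge on which its path first leaves a ball of a given radius. We then prove that, for each of $k$ radii, a scenario sees $\Omega(k)$ colors in expectation.

Two colorings illustrate the difficulty. A terminal may choose its first site in some fixed order, which produces $\Omega(k)$ colors. Or it may estimate the center of the sample and round the estimate, in the hope that other terminals round it the same way. Section 3 shows that any coloring with few colors must resemble the second one: most centers have a *popular* color, which occurs with probability $\Omega(1/k)$. This step uses the Lovász–Kneser theorem [20] and the van den Berg–Kesten inequality [7]. Topological lower bounds on the number of outputs of an algorithm also appear in the study of replicability; see [9].

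Section 2 builds a space in which popular colors are expensive. A sample around one center typically contains a smaller sample around any given neighboring center, so a popular color spreads to all the neighbors. At the same time, every localized set of centers has $k^2$ times as many neighbors as members. The distributions are products of exponential mechanisms [21], and we compare neighboring ones by the advanced composition argument from differential privacy [12]. Both properties hold in dimension $O(\log^3k)$, and this dimension is the only source of loss in our bound.

In Section 4 we turn the gap into hardness by copying each terminal many times and hiding the site that each copy should use. Hiding a solution among copies follows Vondrák [25] and Elmachtoub et al. [13]. Our truncated rank functions are in the style of Svitkina & Fleischer [22]. The use of list decoding to pass from queries to computation is due to Dobzinski & Vondrák [11].

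## 2 A Family of Distributions

Throughout, $k$ is a sufficiently large power of 2, and $\ell=\log_2k$.

**2.1 The Construction** There is a constant $\gamma\in(0,1]$ with the following property. For every large even $n_0$, one can construct in time polynomial in $n_0$ a 3-regular graph on $n_0$ nodes in which every set $S$ of at most $n_0/2$ nodes has at least $\gamma|S|$ outgoing edges (see, e.g., [2]). Let $G_0$ be such a graph with $n_0=2^{220k}$, and let $V_0$ be its node set. Set

$$\beta=\lceil480/\gamma\rceil,\qquad w=3456\,\beta\ell^2,\qquad d=\beta w\ell=\Theta(\log^3k).$$

Let $H$ be obtained from $G_0$ by replacing each edge with a path of $w$ edges, which we call a *segment*. Let $W\supseteq V_0$ be the node set of $H$. Note that $wn_0\le|W|\le2wn_0\le n_0^2$. For $a\in W$, fix a node $\pi(a)\in V_0$ nearest to $a$ in $H$. It is at distance at most $w/2$ from $a$, so each node of $V_0$ has at most $1+3w/2\le2w$ preimages under $\pi$.

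**Sites.** The set of *sites* is $F=V_0^d$, with the metric $\mathrm{dist}(x,y)=\sum_i\mathrm{dist}_{G_0}(x_i,y_i)$. Let $B(u,\rho)$ be the set of sites within distance $\rho$ of $u$. Since $\sum_{x\in F}6^{-\mathrm{dist}(u,x)}\le(\sum_{j\ge0}3^j6^{-j})^d=2^d$, we have

$$|B(u,\rho)|\le2^d6^\rho.\tag{2.1}$$

**Centers.** The set of *centers* is $\Theta=W^d$. We apply $\pi$ to centers coordinatewise, and write $B_\theta=B(\pi(\theta),20d)$. Two elements of $W^j$ are *neighbors* if in every coordinate they are equal or adjacent in $H$. For $S\subseteq W^j$, let $N(S)\supseteq S$ be the set of all neighbors of elements of $S$, and let $\mu(S)=|S|/|W|^j$.

**Distributions.** Let $q=1+12/w$, so that $12\le q^w\le e^{12}$. For $a\in W$, define a distribution on $V_0$ by

$$\nu_a(v)=q^{-\mathrm{dist}_H(a,v)}/Z_a,$$

where $Z_a$ is the normalizing factor. For a center $\theta$, let $\nu_\theta$ be the distribution on sites given by $\nu_\theta(x)=\prod_i\nu_{\theta_i}(x_i)$.

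**2.2 Analysis** A step in one coordinate enlarges a small set by a factor of $1+\Omega(1/w)$, and changes probabilities by a factor of $1\pm O(1/w)$. Over $d$ coordinates, the first effect accumulates to $\exp(\Omega(d/w))$ (Lemmas 2.1 and 2.2). The second largely cancels, leaving fluctuations of order $\sqrt d/w$ in the exponent (Lemma 2.3).

LEMMA 2.1. *Let $\kappa=\gamma/(60w\ln|W|)$. For every $S\subseteq\Theta$, we have $\mu(N(S))\ge\mu(S)^{1-\kappa}$.*

*Proof.* We first prove the inequality for a nonempty set $S\subseteq W$. Let $\sigma=\mu(S)$. Choose $S'\in\{S,W\setminus S\}$ so that $S_0=S'\cap V_0$ has at most $n_0/2$ nodes. Let $b$ be the number of segments that contain an edge between $S$ and $W\setminus S$. By the expansion of $G_0$, we have $b\ge\gamma|S_0|$.

Every node of $S'$ lies on one of these $b$ segments or on a segment contained in $S'$. There are at most $3|S_0|/2$ segments of the second kind, and each segment has at most $2w$ nodes. Hence $|S'|\le2w(b+3b/(2\gamma))\le5wb/\gamma$. Since $H$ has maximum degree 3 and $|S'|\ge(1-\sigma)|S|$,

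$$|N(S)\setminus S|\ge\frac b3\ge\frac{\gamma}{15w}(1-\sigma)|S|.$$

On $[1/|W|,1]$, the convex function $\ln(1/\sigma)$ lies below its chord, so $\ln(1/\sigma)\le2(1-\sigma)\ln|W|$. Using $1+y\ge e^{y/2}$ for $y\in[0,1]$, we get

$$\frac{\mu(N(S))}{\sigma}\ge\exp\Big(\frac{\gamma(1-\sigma)}{30w}\Big)\ge\sigma^{-\kappa}.$$

We pass to $d$ coordinates by a standard tensorization. For $\phi:W^j\to\mathbb R^{\ge0}$, let $\phi^*(\theta)$ be the maximum of $\phi$ over the neighbors of $\theta$. Let $\|\phi\|$ be the $L_{1/(1-\kappa)}$ norm under the uniform distribution. We show by induction on $j$ that $\mathrm E[\phi^*]\ge\|\phi\|$.

For $j=1$, the inequality just proved and the triangle inequality give

$$\mathrm E[\phi^*]=\int_0^\infty\mu\big(N(\{\phi>y\})\big)\,dy\ge\int_0^\infty\|\mathbf 1_{\{\phi>y\}}\|\,dy\ge\|\phi\|.$$

For $j>1$, let $\phi_a=\phi(a,\cdot)$ and $\psi(a)=\|\phi_a\|$. For every neighbor $a'$ of $a$, we have $\phi^*(a,\cdot)\ge(\phi_{a'})^*$ pointwise. By induction, $\mathrm E[\phi^*(a,\cdot)]\ge\psi(a')$, and so $\mathrm E[\phi^*(a,\cdot)]\ge\psi^*(a)$. Averaging over $a$ gives $\mathrm E[\phi^*]\ge\mathrm E[\psi^*]\ge\|\psi\|=\|\phi\|$.

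The lemma is the case $\phi=\mathbf 1_S$. ∎

LEMMA 2.2. *Let $S\subseteq\Theta$, and suppose that $\pi(S)\subseteq B(u,41dk)$ for some site $u$. Then $|N(S)|\ge k^2|S|$.*

*Proof.* Assume that $S$ is nonempty. By (2.1) and the inequality $4\cdot6^{41k}\le2^{110k}=\sqrt{n_0}$,

$$\mu(S)\le\frac{(2w)^d\,2^d\,6^{41dk}}{(wn_0)^d}\le n_0^{-d/2}.$$

Since $\ln|W|\le2\ln n_0$, Lemma 2.1 gives

$$\frac{|N(S)|}{|S|}\ge n_0^{\kappa d/2}\ge\exp\Big(\frac{\gamma d}{240w}\Big)\ge e^{2\ell}\ge k^2.\qquad∎$$

LEMMA 2.3. *Let $\theta$ and $\theta'$ be neighboring centers. Then*

*(i) $\nu_\theta(x)\le1/(8k)$ for every site $x$;*

*(ii) $\nu_\theta(F\setminus B_\theta)\le2^{-d}$;*

*(iii) $\nu_{\theta'}\big(\{x:\nu_{\theta'}(x)>8\nu_\theta(x)\}\big)\le k^{-3}$.*

*Proof.* (i) If $v$ and $v'$ are adjacent in $G_0$, then $\nu_a(v')\ge q^{-w}\nu_a(v)\ge e^{-12}\nu_a(v)$. Hence $\nu_a(v)\le(1+e^{-12})^{-1}$. So $\nu_\theta(x)\le(1+e^{-12})^{-d}$, which is at most $1/(8k)$ for large $k$.

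(ii) Let $v\in V_0$ be at distance $j$ from $\pi(a)$ in $G_0$. Then $\mathrm{dist}_H(a,v)\ge wj-w/2$. Also $Z_a\ge q^{-w/2}$, so $\nu_a(v)\le q^wq^{-wj}\le e^{12}12^{-j}$. There are at most $3^j$ such nodes $v$, and therefore

$$\mathrm E_{v\sim\nu_a}\big[2^{\mathrm{dist}_{G_0}(\pi(a),v)}\big]\le2e^{12}\le2^{19}.$$

By independence, $\mathrm E_{x\sim\nu_\theta}[2^{\mathrm{dist}(\pi(\theta),x)}]\le2^{19d}$. Markov's inequality gives (ii).

(iii) Let $\epsilon=24/w$, and note that $d\epsilon^2=1/(6\ell)$. Fix a coordinate $i$, and write $\nu=\nu_{\theta_i}$, $\nu'=\nu_{\theta'_i}$ and $\Lambda_i(v)=\ln(\nu'(v)/\nu(v))$. Moving from $\theta_i$ to $\theta'_i$ changes each weight $q^{-\mathrm{dist}_H(\cdot,v)}$, and hence the normalizing factor, by a factor of at most $q$. So $|\Lambda_i|\le2\ln q\le\epsilon$. By Jensen's inequality $\mathrm E_\nu[\Lambda_i]\le0$, and so

$$\mathrm E_{\nu'}[\Lambda_i]\le\sum_v(\nu'(v)-\nu(v))\Lambda_i(v)\le\epsilon(e^\epsilon-1)\le2\epsilon^2.$$

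For $x\sim\nu_{\theta'}$, the quantity $\ln(\nu_{\theta'}(x)/\nu_\theta(x))=\sum_i\Lambda_i(x_i)$ is thus a sum of independent terms in $[-\epsilon,\epsilon]$, with mean at most $2d\epsilon^2\le1$. By Hoeffding's inequality, it exceeds 2 with probability at most $\exp(-1/(2d\epsilon^2))=e^{-3\ell}\le k^{-3}$. Since $e^2<8$, this proves (iii). ∎

## 3 The General Maybecast Problem

Suppose that scenario $X$ occurs with probability $p_X$ and activates the terminal set $\mathcal D(X)$. Let $\delta(S)$ denote the edges leaving $S$. The natural relaxation of general maybecast is the following linear program.

$$\begin{aligned}\text{(MC-P)}\quad\min\ &\sum_Xp_X\sum_ec_e\,y_{X,e}\\ \text{s.t.}\ &\sum_{e\in\delta(S)}f_{t,e}\ge1&&\text{for all }t\in\mathcal D,\ S\subseteq V\setminus\{r\}\text{ with }t\in S\\ &y_{X,e}\ge f_{t,e}\ge0&&\text{for all }e,\ X,\ t\in\mathcal D(X).\end{aligned}$$

Here $f_{t,e}$ indicates whether $e$ lies on $P_t$, and $y_{X,e}$ indicates whether $e$ is used in scenario $X$.

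**3.1 The Instance** Let $m=k/8$. Let $\Gamma$ be the graph on $F$ in which distinct sites $x,y$ are adjacent if $\mathrm{dist}(x,y)\le40d$. Each set $B_\theta$ is a clique of $\Gamma$. We refer to distances in $\Gamma$ as *hop distances*.

**The network.** The graph $G$ contains $\Gamma$, whose edges have length 1. It also contains a root $r$, joined to each site by a *root edge* of length $k$.

There is one terminal for each $m$-clique $t$ of $\Gamma$, and we identify the terminal with the clique. List its sites as $t[1],\dots,t[m]$ in some fixed order. The terminal is a new node, joined to $t[1]$ by an edge of length 0. For $x\in t$, let $P_{t,x}$ be the path $t,\,t[1],\,x,\,r$, where the middle edge is omitted if $x=t[1]$.

**The scenarios.** For each center $\theta$ we define two random subsets of $B_\theta$. The set $X_\theta$ contains each $x\in B_\theta$ independently with probability $8k\nu_\theta(x)$. The set $Y_\theta$ does so with probability $k\nu_\theta(x)$. By Lemma 2.3(i), these are valid probabilities.

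A *scenario* is a nonempty clique $X$ of $\Gamma$ with $|X|\le40k$. It activates the set $\mathcal D(X)$ of all $m$-subsets of $X$. Its probability is $p_X=\Pr[X_\theta=X]$, where $\theta$ is a uniformly random center. With the remaining probability, no terminal is active.

Let $E(X)$ consist of the edges of $\Gamma$ inside $X$ and the root edges at $X$. Then

$$c(E(X))\le(40k)^2/2+40k\cdot k=840k^2.\tag{3.1}$$

**The size.** Let $s=|F|=2^{220kd}$. By (2.1), at most $2^{105d}$ sites are within one hop of a given site. So there are at most $s\cdot2^{105d\cdot40k}\le s^{21}$ scenarios, and at most as many terminals. Moreover, $|\Theta|\le s^2$, and each $\nu_\theta(x)$ is a rational number with $s^{O(1)}$ bits. Hence the whole instance, including the probabilities $p_X$, can be constructed in time $s^{O(1)}$. Since $\log s=\Theta(k\log^3k)$,

$$k=\Theta\big(\log n/(\log\log n)^3\big)\quad\text{whenever }s\le n\le s^{O(1)}.\tag{3.2}$$

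**3.2 Analysis** The main part of the analysis concerns colorings of the terminals. Call a coloring *local* if for every color there is a site $u$ such that all terminals of that color are contained in $B(u,40d(k+1))$.

Lemma 3.1 shows that a center whose samples see few colors has a popular color. Lemma 3.2 shows that a popular color also appears at all neighboring centers. Together with the expansion in Lemma 2.2, they imply that every local coloring shows $\Omega(k)$ colors to an average scenario (Lemma 3.3). We then extract $k$ local colorings from any integer solution (Lemma 3.4).

We use two classical results.

- *The Lovász–Kneser theorem* [20]. If $|Y|\ge2m$ and the $m$-subsets of $Y$ are colored with fewer than $|Y|-2m+2$ colors, then two disjoint $m$-subsets receive the same color.
- *The van den Berg–Kesten inequality* [7]. Let $Y$ contain each element of a finite set independently, with arbitrary probabilities, and let $\mathcal E$ be a family of sets. The probability that $Y$ contains two disjoint members of $\mathcal E$ is at most the square of the probability that $Y$ contains a member of $\mathcal E$.

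Fix a coloring of the terminals. For a clique $X$, let $\mathrm{col}(X)$ be the set of colors of the $m$-subsets of $X$. For a center $\theta$ and a color $\alpha$, define

$$K(\theta)=\mathrm E\,|\mathrm{col}(X_\theta)|,\qquad\mathrm{pop}(\alpha,\theta)=\Pr[\alpha\in\mathrm{col}(Y_\theta)].$$

LEMMA 3.1. *If $K(\theta)\le k/16$, then $\mathrm{pop}(\alpha,\theta)\ge8/k$ for some color $\alpha$.*

*Proof.* We can couple the two samples so that $Y_\theta\subseteq X_\theta$. Hence

$$\sum_\alpha\mathrm{pop}(\alpha,\theta)=\mathrm E\,|\mathrm{col}(Y_\theta)|\le k/16.$$

By Markov's inequality, $|\mathrm{col}(Y_\theta)|\le k/4$ with probability at least $3/4$. By Lemma 2.3(ii), $|Y_\theta|$ has mean at least $3k/4$, and its variance is at most $k$. By Chebyshev's inequality, $|Y_\theta|\ge k/2$ with probability at least $1-16/k\ge3/4$.

Both events hold with probability at least $1/2$. In that case $|\mathrm{col}(Y_\theta)|<|Y_\theta|-2m+2$, so by the Lovász–Kneser theorem $Y_\theta$ contains two disjoint terminals of the same color. Applying the van den Berg–Kesten inequality to each color class gives

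$$\frac12\le\sum_\alpha\mathrm{pop}(\alpha,\theta)^2\le\frac k{16}\max_\alpha\mathrm{pop}(\alpha,\theta).\qquad∎$$

LEMMA 3.2. *If $\theta$ and $\theta'$ are neighbors, then $\Pr[\alpha\in\mathrm{col}(X_\theta)]\ge\mathrm{pop}(\alpha,\theta')-2/k^2$ for every color $\alpha$.*

*Proof.* Let $U$ be the set of sites $x$ such that $\nu_{\theta'}(x)>8\nu_\theta(x)$ or $x\notin B_\theta$. By Lemma 2.3(ii) and (iii),

$$\nu_{\theta'}(U)\le k^{-3}+8\cdot2^{-d}\le2k^{-3}.$$

So $Y_{\theta'}$ meets $U$ with probability at most $2/k^2$.

For $x\notin U$, we have $\Pr[x\in Y_{\theta'}]\le k\nu_{\theta'}(x)\le8k\nu_\theta(x)=\Pr[x\in X_\theta]$. We can therefore couple the samples so that $Y_{\theta'}\setminus U\subseteq X_\theta$. Whenever $Y_{\theta'}$ avoids $U$, we then have $\mathrm{col}(Y_{\theta'})\subseteq\mathrm{col}(X_\theta)$. ∎

LEMMA 3.3. *Every local coloring satisfies $\sum_Xp_X|\mathrm{col}(X)|\ge k/32-1$.*

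*Proof.* We first show that the average of $K(\theta)$ over all centers is at least $k/32$. Suppose not. Then at least half of the centers satisfy $K(\theta)\le k/16$. Assign to each of these a color given by Lemma 3.1, and let $S_\alpha$ be the set of centers assigned color $\alpha$.

Let $u$ be the site associated with $\alpha$ by locality. For each $\theta\in S_\alpha$, the set $B_\theta$ contains a terminal of color $\alpha$. Hence $\mathrm{dist}(\pi(\theta),u)\le20d+40d(k+1)\le41dk$, and Lemma 2.2 gives $|N(S_\alpha)|\ge k^2|S_\alpha|$.

By Lemma 3.2, every $\theta\in N(S_\alpha)$ satisfies $\Pr[\alpha\in\mathrm{col}(X_\theta)]\ge8/k-2/k^2\ge4/k$. Therefore

$$\sum_\theta K(\theta)=\sum_\alpha\sum_\theta\Pr[\alpha\in\mathrm{col}(X_\theta)]\ge\frac4k\sum_\alpha|N(S_\alpha)|\ge4k\sum_\alpha|S_\alpha|\ge2k|\Theta|,$$

which is a contradiction.

It remains to discard the samples with more than $40k$ sites. Since $|\mathrm{col}(X)|\le2^{|X|}$, their contribution to $K(\theta)$ is at most $2^{-40k}\,\mathrm E[4^{|X_\theta|}]\le2^{-40k}e^{24k}\le1$. ∎

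LEMMA 3.4. *Every integer solution has cost at least $k^2/100$.*

*Proof.* Fix the paths $P_t$. After its first edge, $P_t$ starts at $t[1]$, moves within $\Gamma$, and ends with a root edge. For $\rho\in\{0,\dots,k-1\}$, color $t$ by the first edge of this part of $P_t$ that enters either $r$ or a site more than $\rho$ hops from $t[1]$. Let $\mathrm{col}_\rho$ refer to this coloring.

Each of these $k$ colorings is local. Indeed, given an edge $e$, fix an end point $u\ne r$ of $e$. If $t$ has color $e$, then $u$ is within $\rho+1\le k$ hops of $t[1]$. So $u$ is within $k+1$ hops of every site of $t$, and $t\subseteq B(u,40d(k+1))$.

Now fix a scenario $X$ and a site $x_0\in X$. Let $E_X$ be the union of the paths of the terminals in $\mathcal D(X)$. Every set $\mathrm{col}_\rho(X)$ is contained in $E_X$. We count how many of these sets can contain a given edge.

A root edge lies in at most $k$ of them, and has length $k$. Suppose instead that an edge $e$ of $\Gamma$ is the color of a terminal $t\subseteq X$ at radius $\rho$. Then its end points are exactly $\rho$ and $\rho+1$ hops from $t[1]$. Since $t[1]$ is within one hop of $x_0$, the larger of their hop distances from $x_0$ lies in $\{\rho,\rho+1,\rho+2\}$. So $e$ belongs to $\mathrm{col}_\rho(X)$ for at most three values of $\rho$.

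It follows that $\sum_\rho|\mathrm{col}_\rho(X)|\le3c(E_X)$. By Lemma 3.3, the cost of the solution is

$$\sum_Xp_X\,c(E_X)\ge\frac k3\Big(\frac k{32}-1\Big)\ge\frac{k^2}{100}.\qquad∎$$

THEOREM 3.1. *The integrality gap of* (MC-P) *is $\Omega(\log n/(\log\log n)^3)$ on instances with $n$ nodes and $n^{O(1)}$ scenarios.*

*Proof.* Let each terminal $t$ send $1/m$ units of flow along $P_{t,x}$ for every $x\in t$. An edge of positive length lies on at most one of these $m$ paths. If $t\subseteq X$, every such edge belongs to $E(X)$.

We may therefore set $y_{X,e}=1/m$ on $E(X)$, $y_{X,e}=1$ on the edges of length 0, and $y_{X,e}=0$ elsewhere. By (3.1), this solution costs at most $840k^2/m=6720k$. The theorem follows from Lemma 3.4 and (3.2). ∎

## 4 The Single Sink Information Network Design Problem

We now define a reference cost function $h_*$ and, for each string $z\in\{0,1\}^s$, a cost function $h_z$. Under $h_*$, every solution is expensive. Under $h_z$, the fractional solution of Theorem 3.1 can be imitated by an integer one. We then show that any query distinguishing $h_z$ from $h_*$ confines $z$ to a short, efficiently computable list.

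**4.1 The Instance** Let $T=|\mathcal D|$ and $\eta=1/(mT)$. Let $Q$ be the smallest power of 2 greater than $16sm/\eta^4$. Put $I=\mathbb F_Q^3$ and $M=|I|$, so that $M=s^{O(1)}$.

Fix a map $\tau:\mathbb F_Q\to[m]$ whose fibers have equal size. For $z\in\{0,1\}^s$, let $g_z$ be the polynomial over $\mathbb F_Q$ of degree less than $s$ with coefficient vector $z$. Define $C_z:I\to[m]$ by

$$C_z(\xi,a,b)=\tau\big(a\,g_z(\xi)+b\big).$$

**The network.** Obtain $G'$ from $G$ by replacing each terminal $t$ with $M$ copies $(t,j)$, $j\in I$. Each copy is joined to $t[1]$ by an edge of length 0. The graph $G'$ has between $s$ and $s^{O(1)}$ nodes and does not depend on $z$. The *$z$-label* of the copy $(t,j)$ is the site $t[C_z(j)]$.

**The cost functions.** For a set $A$ of copies and a scenario $X$, let $A_X=\{(t,j)\in A:t\subseteq X\}$. Let $A^z_{X,x}$ be the set of copies in $A_X$ with $z$-label $x$. Define

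$$h_*(A)=\sum_Xp_X\min\Big(1,\frac{|A_X|}M\Big),$$

$$h_z(A)=\sum_Xp_X\min\Big(1,\ \sum_{x\in X}\min\Big(\frac2m,\frac{|A^z_{X,x}|}M\Big)\Big).$$

Each term is a nonnegative multiple of the rank function of a truncated partition matroid. So these functions are monotone and submodular, and they vanish on $\emptyset$. They can be evaluated in time $s^{O(1)}$, given $z$ in the case of $h_z$.

**4.2 Analysis** Lemma 4.1 separates the optimal values. Lemma 4.2 is a list decoding statement for the code $C_z$, and Lemma 4.3 applies it to value queries.

LEMMA 4.1. *Under $h_*$, every solution costs at least $k^2/100$. Under each $h_z$, some solution costs at most $27000k$.*

*Proof.* Consider any solution in $G'$. Give each terminal $t$ of $G$ the path of a uniformly random copy of $t$. Let $e$ be an edge of positive length, and let $A$ be the set of copies that use it. By the union bound, the probability that some terminal of $\mathcal D(X)$ uses $e$ is at most $\min(1,|A_X|/M)$. So the expected maybecast cost is at most the cost of the given solution under $h_*$. Lemma 3.4 gives the first claim.

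For the second claim, route each copy $(t,j)$ along $P_{t,x}$, where $x$ is its $z$-label. The copies that use an edge $e$ of positive length have at most two distinct labels, namely the end points of $e$. Hence the term of $h_z(A_e)$ belonging to scenario $X$ is at most $4p_X/m$. This term is zero unless $e\in E(X)$. By (3.1), the total cost is at most $840k^2\cdot4/m\le27000k$. ∎

We use the list decoding algorithm of Guruswami & Sudan [16]. Given $J$ distinct points of $\mathbb F_Q^2$, it lists all polynomials of degree at most $s$ that pass through more than $\sqrt{sJ}$ of them, in time polynomial in $J$ and $Q$. The variance computation in the next proof is the one behind the leftover hash lemma [18].

LEMMA 4.2. *Given $\omega:I\times[m]\to\{0,\frac1T,\dots,1\}$, one can compute in time $s^{O(1)}$ a list containing every $z$ such that*

$$\mathrm E_j\big[\omega(j,C_z(j))\big]-\mathrm E_{j,i}\big[\omega(j,i)\big]\ge\eta,\tag{4.1}$$

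*where $j\in I$ and $i\in[m]$ are uniform.*

*Proof.* For $\xi,v\in\mathbb F_Q$, define

$$\Delta(\xi,v)=\mathrm E_{a,b}\big[\omega((\xi,a,b),\tau(av+b))\big]-\mathrm E_{a,b,i}\big[\omega((\xi,a,b),i)\big].$$

The left side of (4.1) equals $\mathrm E_\xi[\Delta(\xi,g_z(\xi))]$. Let $L_\xi=\{v:\Delta(\xi,v)\ge\eta/2\}$.

Suppose that $L_\xi$ is nonempty. Let $\phi_i(a,b)$ be the fraction of $v\in L_\xi$ with $\tau(av+b)=i$. For uniform $a,b$, the values $av+b$ are uniform and pairwise independent. So $\phi_i$ has mean $1/m$ and variance at most $1/(m|L_\xi|)$. Averaging $\Delta(\xi,v)$ over $v\in L_\xi$ gives

$$\frac\eta2\le\sum_{i=1}^m\mathrm E_{a,b}\Big|\phi_i-\frac1m\Big|\le\sqrt{\frac m{|L_\xi|}}.$$

Thus $|L_\xi|\le4m/\eta^2$, and the number of points $(\xi,v)$ with $v\in L_\xi$ is $J\le4mQ/\eta^2$.

If $z$ satisfies (4.1), then, since $\Delta\le1$, the polynomial $g_z$ passes through at least $\eta Q/2$ of these points. By the choice of $Q$, we have $\eta Q/2>\sqrt{sJ}$. So the Guruswami–Sudan algorithm finds $g_z$. ∎

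LEMMA 4.3. *Given a set $A$ of copies, one can compute in time $s^{O(1)}$ a list $\mathcal L(A)$ containing every $z$ with $h_z(A)\ne h_*(A)$. In particular, $|\mathcal L(A)|\le s^{O(1)}$.*

*Proof.* For each scenario $X$, let $A'_X$ consist of the first $\min(M,|A_X|)$ elements of $A_X$ in some fixed order. For each $x\in X$, define

$$\omega_{X,x}(j,i)=\frac1T\big|\{t:(t,j)\in A'_X,\ t[i]=x\}\big|.$$

Let $\mathcal L(A)$ be the union of the lists that Lemma 4.2 produces for these functions. None of the functions depends on $z$.

Suppose that $h_z(A)\ne h_*(A)$, and let $X$ be a scenario whose terms in the two functions differ. The inner sum in the term of $h_z$ is always at most $|A_X|/M$. If every $z$-label occurred at most $2M/m$ times in $A'_X$, this sum would be at least $|A'_X|/M=\min(1,|A_X|/M)$, and the two terms would agree. So some site $x$ is the $z$-label of more than $2M/m$ elements of $A'_X$. This means that

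$$\mathrm E_j\big[\omega_{X,x}(j,C_z(j))\big]>\frac{2M/m}{TM}=2\eta.$$

On the other hand, each element of $A'_X$ is counted for at most one value of $i$, so $\mathrm E_{j,i}[\omega_{X,x}(j,i)]\le|A'_X|/(TMm)\le\eta$. Hence $z$ satisfies (4.1) for $\omega_{X,x}$, and $z\in\mathcal L(A)$. ∎

THEOREM 4.1. *There is a constant $\epsilon_0>0$ such that the following holds for all sufficiently large $n$. For every randomized algorithm that makes at most $2^{n^{\epsilon_0}}$ value queries, there is an $n$-node instance of single sink information network design on which the algorithm returns a solution of cost at most*

$$\epsilon_0\,\frac{\log n}{(\log\log n)^3}\cdot OPT$$

*with probability at most $2^{-n^{\epsilon_0}}$.*

*Proof.* Take the largest $k$ for which $G'$ has at most $n$ nodes, and pad $G'$ with non-terminal leaves. Doubling $k$ at most triples $\log s$, so $s\le n\le s^{O(1)}$. By (3.2), we can choose $\epsilon_0$ so that $n^{\epsilon_0}\le s/4$ and the stated ratio is less than $k/(3\cdot10^6)$. By Lemma 4.1, a solution achieving this ratio under $h_z$ costs less than $k^2/100$.

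Fix the random bits of the algorithm, and run it with the oracle $h_*$. Consider its queries, together with the sets $A_e$ of the solution it returns. By Lemma 4.3, the lists of all these sets contain at most $(2^{s/4}+n^2)s^{O(1)}\le2^{s/2}$ strings.

For every other string $z$, the run with oracle $h_z$ is identical. Its output has the same cost under $h_z$ as under $h_*$, which is at least $k^2/100$. So for a uniformly random $z$, the algorithm succeeds with probability at most $2^{-s/2}$. Averaging over the random bits, this bound holds for some fixed $z$. ∎

THEOREM 4.2. *Suppose that $h$ is given by a circuit of size polynomial in $n$ that is promised to compute a monotone submodular function. There is a constant $\epsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves ratio $\epsilon_0\log n/(\log\log n)^3$ with probability at least $1/2$ on all sufficiently large instances.*

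*Proof.* Suppose that such an algorithm exists, with $\epsilon_0$ as in Theorem 4.1. By the theorem of Valiant & Vazirani [24], it suffices to give a randomized polynomial-time test that always rejects unsatisfiable formulas, and accepts formulas with exactly one satisfying assignment with probability at least $1/2$.

Given a formula $\Psi$, take the smallest admissible $k$ for which $s$ is at least the length of $\Psi$. Then $s$ is polynomial in this length. Pad $\Psi$ to $s$ variables, forcing the new variables to be 0.

Construct $G'$ and a circuit that acts as follows on input $A$. It computes $\mathcal L(A)$. If some $z$ in the list satisfies $\Psi$, it outputs $h_z(A)$ for the first such $z$. Otherwise it outputs $h_*(A)$. The circuit has size $s^{O(1)}$ and can be constructed in time $s^{O(1)}$.

If $\Psi$ is unsatisfiable, the circuit computes $h_*$. If $z$ is the only satisfying assignment, the circuit computes $h_z$, because $h_z(A)=h_*(A)$ whenever $z\notin\mathcal L(A)$.

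Run the algorithm for its time bound, and accept if it returns a solution whose cost, as evaluated by the circuit, is less than $k^2/100$. By Lemma 4.1, this test has the required properties. ∎

**Extensions** The model of [17] also has a variant in which information may be routed to any one of several facilities, at a facility cost. Delete the root of $G'$, and make each site a facility that pays $k\cdot h(A)$ to serve a set $A$. Solutions and their costs are unchanged, so Theorems 4.1 and 4.2 hold for this variant, even with identical facilities. With additive connection costs, identical submodular facilities admit an $O(\log\log n)$-approximation algorithm [1]. Allowing aggregation along the edges therefore raises the best achievable ratio in the oracle model to $(\log n)^{1-o(1)}$.

Two questions remain open. The first is whether the factor of $(\log\log n)^3$ between the upper and lower bounds can be removed. The second concerns maybecast with explicitly listed scenarios. For that problem our argument gives an integrality gap but no hardness result, since the functions $h_z$ are sums of matroid rank functions and need not be coverage functions.

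## References

[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, and A. Tinguely. An $O(\log\log n)$-approximation for submodular facility location. In *Proceedings of 51st ICALP*, 2024.

[2] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41:447–463, 2021.

[3] M. Andrews. Hardness of buy-at-bulk network design. In *Proceedings of 45th FOCS*, 2004.

[4] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *Proceedings of 38th FOCS*, pages 542–547, 1997.

[5] S. Barman and S. Chawla. Traffic-redundancy aware network design. In *Proceedings of 23rd SODA*, 2012. arXiv:1110.4150.

[6] S. Barman, S. Chawla, and S. Umboh. Network design with coverage costs. In *Proceedings of APPROX*, 2014. arXiv:1304.3868.

[7] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22:556–569, 1985.

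[8] A. Bhalgat, D. Chakrabarty, and S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. In *Proceedings of APPROX*, 2011.

[9] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk-Ulam, stability, and replicability. In *Proceedings of 56th STOC*, 2024. arXiv:2311.01599.

[10] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha. On the approximability of some network design problems. *ACM Transactions on Algorithms*, 4(2), 2008.

[11] S. Dobzinski and J. Vondrák. From query complexity to computational complexity. In *Proceedings of 44th STOC*, 2012.

[12] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *Proceedings of 51st FOCS*, 2010.

[13] A. N. Elmachtoub, B. Natura, and M. Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

[14] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *Proceedings of 35th STOC*, pages 448–455, 2003.

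[15] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problems. In *Proceedings of 33rd STOC*, 2001.

[16] V. Guruswami and M. Sudan. Improved decoding of Reed-Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6):1757–1767, 1999.

[17] A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. In *Proceedings of 16th SODA*, 2005.

[18] R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *Proceedings of 21st STOC*, 1989.

[19] D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *Proceedings of 41st FOCS*, pages 613–623, 2000.

[20] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 25:319–324, 1978.

[21] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proceedings of 48th FOCS*, 2007.

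[22] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Computing*, 40(6):1715–1737, 2011.

[23] Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. *ACM Transactions on Algorithms*, 6(2), 2010.

[24] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[25] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Computing*, 42(1):265–304, 2013.
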